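# Minimax Coordinated Online Learning

Claude

*Autonomous unpublished manuscript*

### With Applications to Choosing the Rate of Coordination

**Abstract.** We consider $K$ online learners, one per task, whose joint comparator lies in a known convex set $S^*$ and who exchange information only at coordination steps. Hirnschall et al. (2017) bounded the regret in this model by $O(\sqrt{TK})$ plus penalties for sporadic and approximate coordination. We determine the minimax regret up to an absolute constant, for every convex set, coordination schedule, horizon and dimension. Our algorithm, A-CoOL, anchors the learners at a common point of $S^*$ and lets their local gains pay for the coordinator's delay. Its optimization errors enter the bound only linearly. For a given budget of coordinations, we show that a periodic schedule is optimal up to a constant, even among event-triggered protocols. As an application, for tasks with variance $\sigma^2$ that coordinate every $B\le K$ rounds, the optimal regret is $\Theta(\sqrt{T(B+\sigma^2K)})$.

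## 1. Introduction

Learners that work on related tasks can help each other, but only if they communicate. In a distributed system each exchange has a cost, so the designer needs to know how much regret a given amount of coordination can save.

We study this question in the model of Hirnschall et al. (2017). In each of $T$ rounds, an adversary presents a convex loss to one of $K$ task-specific learners. The learners compete jointly against a convex set $S^*$ that encodes how the tasks are related. The main theorem of that paper is a bound of order $\sqrt{TK}$ which does not depend on $S^*$, plus two penalty terms. Cesa-Bianchi et al. (2022) later obtained structure-dependent bounds, tight for tasks of small variance, with communication in every round. Our goal is to find the optimal regret for an arbitrary structure and an arbitrary schedule.

### 1.1. Motivating applications

**Similar users.** Suppose that $K$ devices learn personal models whose variance across users is at most $\sigma^2$. With constant communication the optimal regret has order $\sqrt{T(1+\sigma^2K)}$ (Cesa-Bianchi et al., 2022). Batching the updates over $B$ rounds multiplies this bound by $\sqrt B$. We show that the true cost is additive: the rate is $\sqrt{T(B+\sigma^2K)}$. For $B=\sigma^2K=\sqrt K$, this improves $\sqrt{TK}$ to $K^{1/4}\sqrt T$.

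**Ordered prices.** Suppose that each task is to learn a price, and that the prices are known to increase along a list of products. We show that the optimal regret has order $\sqrt{TB\log(2K/B)}$. In this case less frequent coordination is costly from the start.

### 1.2. Our Approach

**A norm for each time scale.** At most $b$ tasks can appear in $b$ rounds. We therefore measure a joint vector by the Euclidean norm of its $b$ largest blocks. These norms turn out to capture the whole interaction between $S^*$ and the schedule.

**Coordination via anchors.** The coordinator sends each learner a starting point and a rate. A large sum of gradients makes the coordinator's last decision look poor. However, it also means that the learners gained by moving away from their starting points. We choose the rate so that the second effect cancels the first.

**Hiding a common direction.** For the lower bounds, we give the learners sign sequences that are individually uniform but whose sums all have the same sign. The comparator profits from this agreement, and no learner can detect it alone.

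### 1.3. Main Contributions

We define a complexity $\mathcal W$ of the set and the schedule, and prove that the minimax regret lies between $\mathcal W/(2\sqrt2)$ and $36\,\mathcal W$ (Theorems 1 and 2). We then determine the optimal regret when only the number of coordinations is prescribed (Theorem 3). Finally, we give a version of the algorithm with an explicit regularizer (Theorem 4), and use it to obtain tight closed-form rates for four structures.

## 2. Preliminaries

### 2.1. The Model and Protocol

**Tasks and learners.** Learner $z\in[K]$ predicts in a non-empty compact convex set $S_z\subset\mathbb R^d$ of diameter at most $D$. A joint vector $x\in\mathbb R^{dK}$ has blocks $x_1,\dots,x_K$. Unmarked norms are Euclidean.

**Online protocol.** In round $t$ the environment selects a task $z^t$ and a convex loss $l^t$. Learner $z^t$ predicts $w^t\in S_{z^t}$ and observes a subgradient $g^t$ of $l^t$ at $w^t$. We scale the losses so that $\|g^t\|\le1$. The order of the tasks is arbitrary.

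**Coordination steps.** A schedule $\xi$ has $\xi^t=1$ if a coordination follows round $t$, and $\xi^t=0$ otherwise. As in Hirnschall et al. (2017), it is an input to the learners. It divides the horizon into *epochs* $k=1,\dots,n$, with endpoints $0=t_0<\dots<t_n=T$ and lengths $B_k=t_k-t_{k-1}$. At a coordination, any amount of information may be exchanged. Within an epoch, a learner observes only the clock and its own instances.

### 2.2. Relationship of the tasks

The comparator lies in a closed convex set $S^*\subseteq S_1\times\dots\times S_K$ with more than one point. We use four examples.

**Interaction matrix.** For a positive definite $K\times K$ matrix $A$, let $S^*=\{u:\sum_{z,z'}A_{zz'}\langle u_z,u_{z'}\rangle\le1\}$.

**Small variance.** For $\sigma\in[0,1]$, let $S^*=\{u:\|u_z\|\le1\ \forall z,\ \sum_z\|u_z-\bar u\|^2\le\sigma^2K\}$, where $\bar u$ is the mean block. Shared parameters correspond to $\sigma=0$.

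**Ordered tasks.** For $d=1$, let $S^*=\{u:0\le u_1\le\dots\le u_K\le1\}$.

**Hemimetrics.** For $d=1$, index the tasks by ordered pairs of distinct items, and require $u_{ij}\in[0,r]$ and $u_{ij}\le u_{ik}+u_{kj}$.

### 2.3. Objective

The regret is
$$\mathrm{Regret}(T)=\sum_{t=1}^T l^t(w^t)-\inf_{u\in S^*}\sum_{t=1}^T l^t(u_{z^t}).$$
We write $R^*(\xi)$ for the infimum of the worst-case expected regret over all protocols, possibly randomized, that follow the schedule $\xi$.

## 3. Methodology

We first specify the learners, then recall the baseline guarantee, and then describe the coordinator.

### 3.1. Specification of the Learners

**Algorithm 1: Learner $z$ in epoch $k$**

1. RECEIVE an anchor $c^k_z$ and a rate $\eta_k\ge0$. Set $\gamma_z=0$.
2. On the $i$-th instance of task $z$ in this epoch, arriving in round $t$:
   - Set $\phi=1$ in *linear mode*, or $\phi=\frac14\exp\big(\frac{\|\gamma_z\|^2+1}{8i}\big)$ in *exponential mode*.
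   - Set $v^t=c^k_z+\eta_k\phi\gamma_z$. Predict the Euclidean projection $w^t$ of $v^t$ onto $S_z$, and observe $g^t$.
   - If $\langle g^t,v^t-w^t\rangle\ge0$, set $\tilde g^t=g^t$. Otherwise let $\tilde g^t$ be the component of $g^t$ orthogonal to $v^t-w^t$.
   - Update $\gamma_z\leftarrow\gamma_z-\tilde g^t$.
3. At the end of the epoch, SHARE $\gamma^k_z=\gamma_z$.

The treatment of the constraint $S_z$ follows Cutkosky & Orabona (2018) and Cutkosky (2020). The exponential mode is a variant of the potential-based learners of McMahan & Orabona (2014).

### 3.2. The Baseline: CoOL

CoOL coordinates gradient-descent learners by weighted projections onto $S^*$, computed to tolerance $\delta^t$. With learning-rate constant $\eta=D/2$, Theorem 3 of Hirnschall et al. (2017) bounds its regret, up to a term independent of $T$, by
$$2D\sqrt{TK}+D\,\#\{t:\xi^{t-1}=0,\ \xi^t=1\}+\frac1\eta\sum_{t:\xi^t=1}\Big(\delta^t+\sqrt{2\delta^t}\,(tK)^{1/4}D\Big).\tag{1}$$
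The first term has the same order as the regret of independent learners. For a fixed period $B\ge2$, the second term is about $DT/B$.

### 3.3. Anchored Coordination: A-CoOL

#### 3.3.1. High-level Overview

**Algorithm 2: Central coordinator**

*Input:* regularizers $\Psi^k$ on $S^*$, tolerances $\delta^k\ge0$, and a rule for the rates $\eta_k$. Set $\theta^0=0$.

For $k=1,\dots,n$:

1. Find $c^k\in S^*$ that minimizes $\Psi^k(w)-\langle\theta^{k-1},w\rangle$ over $S^*$ up to an additive error $\delta^k$.
2. SHARE $c^k_z$ and $\eta_k$ with each learner $z$.
3. At the end of the epoch, RECEIVE $\gamma^k=(\gamma^k_z)_z$ and set $\theta^k=\theta^{k-1}+\gamma^k$.

#### 3.3.2. Coordination Complexity

For an integer $b\ge1$, define
$$\|x\|_{(b)}=\max_{I\subseteq[K],\,|I|\le b}\Big(\sum_{z\in I}\|x_z\|^2\Big)^{1/2},\qquad N_b(x)=\sqrt b\,\|x\|_{(b)}.$$
Let $\mathcal G_b$ be the set of joint vectors with at most $b$ non-zero blocks and Euclidean norm at most $\sqrt b$. Then $N_b(x)=\max_{g\in\mathcal G_b}\langle g,x\rangle$. For $b\le b'$ we have
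$$\|x\|_{(b)}^2\le\|x\|_{(b')}^2\le(b'/b)\,\|x\|_{(b)}^2.\tag{2}$$

Let $H(\theta)=\max_{u\in S^*}\langle\theta,u\rangle$. Set $W_T=H$ and, for $t<T$,
$$W_t(\theta)=\max_{b}\ \max_{g\in\mathcal G_b}\ \tfrac12\big(W_{t+b}(\theta+g)+W_{t+b}(\theta-g)\big).\tag{3}$$
Here $b\ge1$ ranges over the integers for which rounds $t+1,\dots,t+b$ lie in a single epoch. The *coordination complexity* is
$$\mathcal W(\xi)=W_0(0).$$

Thus $\mathcal W(\xi)$ is the largest value of $\mathbf E\,H(\sum_i\epsilon_ig_i)$, where the $\epsilon_i$ are independent fair signs and each $g_i$ is chosen before $\epsilon_i$ is drawn. A vector from $\mathcal G_b$ uses up $b$ rounds of one epoch. If coordination occurs in every round, this is the sequential Rademacher complexity of Rakhlin et al. (2015).

#### 3.3.3. Remarks

By induction, each $W_t$ is convex and finite, and satisfies $W_t(\theta+\theta')\le H(\theta)+W_t(\theta')$. Taking $b=1$ and $g=0$ in (3) gives $W_t\ge W_{t+1}\ge H$. Hence $H\le W_t\le H+W_t(0)$, and the convex conjugate $W_t^*$ is finite exactly on $S^*$. We will use it as a regularizer.

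We do not claim that $W_t$ can be evaluated efficiently for a general $S^*$. The same applies to the regularizers behind Theorem 3. Those in Section 4.3 have closed forms.

## 4. Theoretical Guarantees

The proofs are in the Appendix.

### 4.1. Generic Bounds

**Theorem 1.** *For any $S^*$ and any schedule $\xi$, run A-CoOL in exponential mode with*
$$\Psi^k=36\,W_{t_k}^*,\qquad \eta_k=\frac{12}{B_k}\Big(W_{t_{k-1}}\big(\tfrac{\theta^{k-1}}{36}\big)-W_{t_k}\big(\tfrac{\theta^{k-1}}{36}\big)+\frac{\delta^k}{36}\Big).$$
*Then, for every sequence of tasks and losses,*
$$\mathrm{Regret}(T)\le36\,\mathcal W(\xi)+\sum_{k=1}^n\delta^k.$$

**Theorem 2.** *For any $S^*$ and $\xi$, there is a distribution over sequences of tasks and linear losses under which every protocol following $\xi$ has expected regret at least $\mathcal W(\xi)/(2\sqrt2)$. Consequently,*
$$\frac{\mathcal W(\xi)}{2\sqrt2}\le R^*(\xi)\le36\,\mathcal W(\xi).$$

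The constants do not depend on $K$, $d$, $T$, $S^*$ or $\xi$. The lower bound allows messages of any size, whereas the messages of A-CoOL contain at most $d+1$ numbers.

### 4.2. Sporadic/Approx. Coordination Bounds

Suppose now that only the number of coordinations is prescribed. The answer then has a simpler form.

A *walk* of length $M$ is a process $U_k=U_{k-1}+\epsilon_kh_k$, $k=1,\dots,M$, that stays in $S^*$. The start $U_0$ is fixed, the $\epsilon_k$ are independent fair signs, and $h_k$ is a function of $\epsilon_1,\dots,\epsilon_{k-1}$. Define
$$\mathcal V(B,M)=\sup_{\text{walks}}\ \mathbf E\sum_{k=1}^MN_B(h_k).$$

In a *triggered protocol*, the decision to coordinate after a round may be any randomized function of the entire history. At the start and at each coordination, the learners receive arbitrary, possibly random, messages. Each prediction is a deterministic function of the clock, the learner's messages and its own past instances. The environment is adaptive and observes the messages.

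Let $R^*_M$ be the minimax expected regret over triggered protocols that coordinate at most $M$ times in expectation against every environment.

**Theorem 3.** *Let $1\le M\le T$ and $B=\lceil T/M\rceil$. For any $S^*$, the following hold.*

*(a) With a coordination every $B$ rounds, A-CoOL in linear mode, with suitable regularizers and rates, has regret at most $17\,\mathcal V(B,M)+\frac12\sum_k\delta^k$.*

*(b) With independent $\xi^t\sim\mathrm{Bernoulli}(1/B)$ drawn in advance, its expected regret is at most $42\,\mathcal V(B,M)+\frac12\mathbf E\sum_k\delta^k$.*

*(c) $R^*_M\ge6\cdot10^{-6}\,\mathcal V(B,M)$.*

*In particular, $R^*_M=\Theta(\mathcal V(B,M))$ with absolute constants.*

Choosing the coordination times from the data therefore saves at most a constant factor, whatever the relationship of the tasks. We have not optimized the constants.

### 4.3. Bounds for Specific Settings

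For an integer $B\ge1$ and any schedule, put
$$\beta_k=\max\{1,\min(B_k,K)/B\},\qquad T_B=\sum_k\beta_kB_k.$$
We have $T_B=T$ if no epoch is longer than $B$, and also if $B=K$.

**Theorem 4.** *Let $\psi$ be continuous on $S^*$, with $\max\psi-\min\psi\le\Omega$ and*
$$\psi(x)+\tfrac12\|h\|_{(B)}^2\le\tfrac12\big(\psi(x+h)+\psi(x-h)\big)\quad\text{whenever }x\pm h\in S^*.\tag{4}$$
*Set $\eta=\sqrt{8\Omega/T_B}$. In linear mode, with $\Psi^k=4\psi/\eta$ and $\eta_k=\beta_k\eta$, A-CoOL satisfies*
$$\mathrm{Regret}(T)\le\sqrt{8\,\Omega\,T_B}+\tfrac12\sum_k\delta^k.$$

A Euclidean regularizer gives a direct comparison with (1).

**Corollary 1.** *For every schedule, A-CoOL with approximate Euclidean projections onto $S^*$ achieves*
$$\mathrm{Regret}(T)\le\mathrm{diam}(S^*)\sqrt{2T}+\tfrac12\sum_k\delta^k\le D\sqrt{2TK}+\tfrac12\sum_k\delta^k.$$
*If $M\le T/K$, then $R^*_M=\Theta(\mathrm{diam}(S^*)\sqrt T)$, and this rate is attained with no coordination.*

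Our tolerance $\delta^k$ is measured in units of loss and plays the role of $\delta^t/\eta$ in (1). The second term of (1) and the $\sqrt{\delta^t}$ term have no counterpart here. The second statement shows that coordination can improve the worst-case rate only when the period is shorter than $K$. The next corollary covers that range.

**Corollary 2.** *Let $B=\lceil T/M\rceil\le K\le T$. Let $\lambda_B$ be the largest eigenvalue of any $B\times B$ principal submatrix of $A^{-1}$. Up to absolute constants, $R^*_M$ is as follows, and Theorem 4 attains each rate.*

| Structure | $R^*_M$ |
|---|---|
| Interaction matrix $A$ | $\sqrt{T\lambda_B}$ |
| Variance $\sigma^2$ | $\sqrt{T(B+\sigma^2K)}$ |
| Ordered tasks, with $M\ge\log_2(2K/B)$ | $\sqrt{TB\log(2K/B)}$ |
| Hemimetrics bounded by $r$ | $r\sqrt{TK}$ |

For small variance, the full-communication rate is attainable exactly when $B=O(1+\sigma^2K)$. For hemimetrics, no rate of coordination improves the order of the worst-case regret. The gains that Hirnschall et al. observed in their hemimetric experiments thus reflect the instances they used.

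## 5. Related Work

**Online multi-task learning.** Interaction matrices go back to Cavallanti et al. (2010). Cesa-Bianchi et al. (2022) prove bounds in terms of $\max_z(A^{-1})_{zz}=\lambda_1$, and matching upper and lower bounds for small variance. These give the case $B=1$ of the first two rows of Corollary 2. Achddou et al. (2024) restrict communication to the edges of a graph, but allow it in every round. Both papers can adapt to an unknown variance, whereas we take $S^*$ as given. Denevi et al. (2020) combine parameter-free task learners with a learned common bias, for tasks that arrive one after another. This is a precursor of our anchors.

**Communication and regret.** Kanade et al. (2012) study sites that share one experts problem. Against an adaptive adversary, they show that regret $o(\sqrt{KT})$ requires about $T/K$ messages. Corollary 1 gives an analogous threshold for every convex set. They also obtain better trade-offs from hidden randomization against an oblivious adversary, a case that Theorem 3(c) does not cover. Hsieh et al. (2022) analyze asynchronous agents with delays. Patel et al. (2023) show that intermittent communication does not help synchronous agents with gradient feedback. These three papers use a comparator common to all agents.

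**Minimax analysis.** Deriving an algorithm from a recursion such as (3) follows the relaxation method of Rakhlin et al. (2012). The construction of regularizers from martingales is due to Pisier (1975). Srebro et al. (2011) and Gatmiry et al. (2024) use it to obtain near-optimal and constant-factor optimal regularizers for a single learner. Our Lemma 5 is a finite-horizon estimate of a similar kind. The norm $\|\cdot\|_{(b)}$ is the dual of a block version of the $k$-support norm (Argyriou et al., 2012). Step 2 in the proof of Theorem 1 is a standard comparison for sparse vectors (cf. Plan & Vershynin, 2013). To our knowledge, the minimax regret under limited coordination had not been characterized for general convex sets.

## 6. Conclusions

We determined the minimax regret of coordinated online learning up to absolute constants, both for a given schedule and for a given budget. In both cases the answer depends on the size of $S^*$ in the norms $\|\cdot\|_{(b)}$. Two questions remain open: which further structures admit efficiently computable optimal regularizers, and what the optimal trade-off is when the protocol can hide its randomness from the environment.

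## A. Outline of the Supplement

Appendix B contains two elementary propositions, and Appendix C contains the lemmas. Appendices D, E and F prove Theorems 1, 2 and 3. Appendix G proves Theorem 4 and the corollaries.

We use three classical facts.

- **Khinchin's inequality** (Szarek, 1976). A sum $\Sigma_m$ of $m$ independent fair signs satisfies $\mathbf E|\Sigma_m|\ge\sqrt{m/2}$.
- **Jung's theorem.** A Euclidean set of diameter $\Delta$ lies in a ball of radius $\Delta/\sqrt2$.
- **Pinsker's inequality.** Negative entropy is 1-strongly convex on the simplex with respect to the $\ell_1$ norm.

## B. Propositions

**Proposition 1.** *For every joint vector $h$ and integer $b\ge1$, there are integers $q_z\ge0$ with $\sum_zq_z^2\le b$ and*
$$\tfrac12N_b(h)\le\sum_zq_z\|h_z\|\le N_b(h).$$

*Proof.* Any such integer vector has at most $b$ non-zero entries, so the upper bound follows from Cauchy–Schwarz.

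For the lower bound, assume $h\ne0$ and let $I$ attain $\|h\|_{(b)}$. Put $a_z=\sqrt b\,\|h_z\|/\|h\|_{(b)}$ on $I$ and $a_z=0$ elsewhere. Then $\sum a_z^2=b$ and $\sum a_z\|h_z\|=N_b(h)$. Both $(\lfloor a_z\rfloor)_z$ and the indicator of $I$ satisfy the constraint. Their sum dominates $a$, so one of them gives at least half of $N_b(h)$. ∎

Given a sign $\epsilon$, we generate a *string of length $m$ aligned with $\epsilon$* as follows. Draw a fresh uniform string in $\{\pm1\}^m$ with sum $\Sigma$, and negate the whole string if $\epsilon\Sigma<0$.

**Proposition 2.** *The aligned string has sum $\epsilon|\Sigma|$, where $|\Sigma|$ is independent of $\epsilon$. If $\epsilon$ is fair, the aligned string is uniform.*

*Proof.* The first claim holds by construction. A given string with zero sum has probability $2^{-m}$. A given string with non-zero sum arises when $\epsilon$ matches the sign of its sum and either it or its negative is drawn. This has probability $\frac12\cdot2\cdot2^{-m}$. ∎

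## C. Lemmas

Lemmas 1–3 analyze the algorithm. Lemmas 4 and 5 concern walks, and Lemma 6 is used against triggered protocols. We write
$$\Lambda^k=\sum_{t_{k-1}<t\le t_k}\langle\tilde g^t,v^t\rangle.$$

**Lemma 1.** *We have $\|\tilde g^t\|\le1$ and $\mathrm{Regret}(T)\le\sum_k\Lambda^k+H(\theta^n)$.*

*Proof.* The norm bound is clear. We omit the index $t$ and show that $\langle g,w-y\rangle\le\langle\tilde g,v-y\rangle$ for all $y\in S_z$.

This is immediate if $\langle g,v-w\rangle\ge0$. Otherwise $\tilde g=g+a(v-w)$ for some $a>0$, and $\tilde g$ is orthogonal to $v-w$. Hence
$$\langle\tilde g,v-y\rangle=\langle\tilde g,w-y\rangle=\langle g,w-y\rangle+a\langle v-w,w-y\rangle.$$
The last term is non-negative because $w$ is the projection of $v$.

By convexity of the losses, the regret against $u\in S^*$ is at most $\sum_t\langle\tilde g^t,v^t-u_{z^t}\rangle=\sum_k\Lambda^k+\langle\theta^n,u\rangle$. ∎

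**Lemma 2.** *In linear mode and exponential mode, respectively,*
$$\Lambda^k\le-\langle\gamma^k,c^k\rangle+\tfrac{\eta_k}2\big(B_k-\|\gamma^k\|^2\big),\tag{5}$$
$$\Lambda^k\le-\langle\gamma^k,c^k\rangle+\eta_kB_k\Big(3-\exp\tfrac{\|\gamma^k\|^2}{8B_k}\Big).\tag{6}$$

*Proof.* Fix a learner, and let $\gamma_{(i)}$ be its vector after $i$ instances. Then $\|\gamma_{(i)}\|\le i$. The $i$-th instance contributes $\eta_k\phi\langle\tilde g,\gamma_{(i-1)}\rangle$ to $\Lambda^k+\langle\gamma^k,c^k\rangle$. Moreover,
$$\|\gamma_{(i)}\|^2\le\|\gamma_{(i-1)}\|^2+1-2\langle\tilde g,\gamma_{(i-1)}\rangle.\tag{7}$$
Summing (7) over instances and learners proves (5).

For (6), let $P_0=0$ and $P_i=i\exp(\|\gamma_{(i)}\|^2/(8i))$. Put $r=\|\gamma_{(i-1)}\|$ and $x=-\langle\tilde g,\gamma_{(i-1)}\rangle/(4i)$. Since $|x|\le r/(4i)\le1$, we have $e^x\le1+x+x^2\le x+e^{r^2/(16i^2)}$. Together with (7), this gives
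$$P_i+\phi\langle\tilde g,\gamma_{(i-1)}\rangle\le i\exp\Big(\frac{r^2+1}{8i}+\frac{r^2}{16i^2}\Big).$$

Write $r^2=8(i-1)s$ with $0\le s\le(i-1)/8$, and put $y=\frac18-\frac s2$. The exponent above is at most $s+y/i$, and $|y|/i\le\frac18$. Therefore
$$ie^{y/i}\le i+y+\frac{y^2}{i}\le i+y+\frac{|y|}8\le i+\frac9{64}-\frac{7s}{16}.$$
Since $P_{i-1}=(i-1)e^s$, we obtain
$$P_i-P_{i-1}+\phi\langle\tilde g,\gamma_{(i-1)}\rangle\le e^s\Big(\frac{73}{64}-\frac{7s}{16}\Big)\le\frac7{16}e^{45/28}<3.$$

Let $m_z$ be the number of instances of task $z$ in the epoch. Summation gives
$$\Lambda^k+\langle\gamma^k,c^k\rangle\le\eta_k\Big(3B_k-\sum_{z:m_z>0}m_z\exp\frac{\|\gamma^k_z\|^2}{8m_z}\Big).$$
Jensen's inequality with weights $m_z/B_k$ yields (6). ∎

**Lemma 3.** *Fix $B$ and $\eta>0$. Let $\Psi^0,\dots,\Psi^n$ be bounded functions on $S^*$ such that, whenever $x\pm h\in S^*$,*
$$\Psi^{k-1}(x)+\tfrac2\eta\|h\|_{(B)}^2\le\tfrac12\big(\Psi^k(x+h)+\Psi^k(x-h)\big).\tag{8}$$
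*Then in linear mode, with $\eta_k=\beta_k\eta$,*
$$\mathrm{Regret}(T)\le\sup\Psi^n-\inf\Psi^0+\tfrac\eta2T_B+\tfrac12\sum_k\delta^k.$$

*Proof.* Let $J^k=\inf_{w\in S^*}(\Psi^k(w)-\langle\theta^k,w\rangle)$, and fix $y\in S^*$. Apply (8) at the midpoint of $c^k$ and $y$, and use the approximate optimality of $c^k$. This gives
$$J^{k-1}\le\Psi^k(y)-\langle\theta^{k-1},y\rangle+\frac{\delta^k}2-\frac{\|y-c^k\|_{(B)}^2}{2\eta}.$$

The vector $\gamma^k$ has at most $\min(B_k,K)$ non-zero blocks. By (2),
$$\langle\gamma^k,y-c^k\rangle\le\|\gamma^k\|\sqrt{\beta_k}\,\|y-c^k\|_{(B)}\le\frac{\eta_k}2\|\gamma^k\|^2+\frac{\|y-c^k\|_{(B)}^2}{2\eta}.$$

Adding these two inequalities to (5), we get
$$J^{k-1}+\Lambda^k\le\Psi^k(y)-\langle\theta^k,y\rangle+\tfrac12\eta_kB_k+\tfrac12\delta^k.$$
Take the infimum over $y$ and sum over $k$. Since $J^n+H(\theta^n)\le\sup\Psi^n$, Lemma 1 completes the proof. ∎

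**Lemma 4.** *Let $s_1,\dots,s_M$ be signs adapted to a filtration $(\mathcal F_k)$, with $s_k$ fair given $\mathcal F_{k-1}$. Let $g_k\in\mathcal G_B$ be $\mathcal F_{k-1}$-measurable. Then $\mathbf E\,H(\sum_ks_kg_k)\le\mathcal V(B,M)$. In particular, if $x\pm h\in S^*$, then*
$$\mathcal V(B,M)\ge\sqrt{BM/2}\,\|h\|_{(B)}.\tag{9}$$

*Proof.* Let $V_M=H$ and $V_{k-1}(\theta)=\max_{g\in\mathcal G_B}\frac12(V_k(\theta+g)+V_k(\theta-g))$. The process $V_k(\sum_{i\le k}s_ig_i)$ is a supermartingale, so the expectation in question is at most $V_0(0)$.

Now follow the maximizers $g'_k$ of this recursion, using independent fair signs $\epsilon_k$. Let $U\in S^*$ attain $H(\sum_k\epsilon_kg'_k)$. By convexity of $S^*$, the conditional expectations $\mathbf E[U\mid\epsilon_{\le k}]$ form a walk, with steps $h_k=\mathbf E[\epsilon_kU\mid\epsilon_{<k}]$. Thus
$$V_0(0)=\mathbf E\sum_k\langle g'_k,h_k\rangle\le\mathcal V(B,M).$$

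For (9), let every $g_k$ equal a fixed $g\in\mathcal G_B$ with $\langle g,h\rangle=N_B(h)$. Comparing with $x\pm h$ gives $\mathbf E\,H(\Sigma_Mg)\ge\mathbf E|\Sigma_M|\,N_B(h)$, and Khinchin's inequality applies. ∎

**Lemma 5.** *Every walk of length $M$ satisfies*
$$\mathbf E\sum_kN_B(h_k)^2\le72\,\mathcal V(B,M)^2/M.$$

*Proof.* Let $q\in(0,\infty)$ be the supremum of the left side over all walks. Fix a walk, and put $a_k=N_B(h_k)$ and $Z_k=\sum_{i\le k}a_i^2$.

*Truncation.* Conditioning on initial signs leaves a shorter walk. Hence $a_k^2\le q$ and $\mathbf E[Z_M-Z_k\mid\epsilon_{\le k}]\le q$. Let $\tau$ be the first $k$ with $Z_k\ge3q$, or $M$ if there is none. Then $Z_\tau\le4q$. By Markov's inequality,
$$\mathbf E[Z_M-Z_\tau]\le q\,\mathbf P(Z_M\ge3q)\le\tfrac13\mathbf EZ_M.$$

*Splitting the steps.* Put $m_k=\lceil Ma_k^2/(4q)\rceil$ for $k\le\tau$, and $m_k=0$ otherwise. Each $m_k$ is a function of $\epsilon_{<k}$, and $\sum_km_k\le2M$. Choose $g_k\in\mathcal G_B$ with $\langle g_k,h_k\rangle=a_k$.

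At step $k$, generate a string of length $m_k$ aligned with $\epsilon_k$, and call its sum $Y_k$. Reveal its entries one at a time, and then reveal $\epsilon_k$. By Proposition 2, each entry is fair given everything revealed before it.

After padding with zero vectors, $\sum_kY_kg_k$ is therefore a sum of $2M$ terms of the form in Lemma 4. Apply that lemma to each half and use the subadditivity of $H$. This gives
$$2\mathcal V(B,M)\ge\mathbf E\Big\langle\sum_kY_kg_k,\,U_M\Big\rangle.$$

Given all the signs $\epsilon$, the mean of $Y_k$ is $\epsilon_k\mu(m_k)$, where $\mu(m)=\mathbf E|\Sigma_m|\ge\sqrt{m/2}$. Also $\mathbf E[\epsilon_kU_M\mid\epsilon_{<k}]=h_k$. Hence
$$2\mathcal V(B,M)\ge\mathbf E\sum_k\mu(m_k)a_k\ge\sqrt{\frac M{8q}}\ \mathbf EZ_\tau\ge\frac23\sqrt{\frac M{8q}}\ \mathbf EZ_M.$$
Taking the supremum over walks yields $Mq\le72\,\mathcal V(B,M)^2$. ∎

**Lemma 6.** *Consider a triggered protocol at the start of an interval of $b$ rounds. Let $x,v$ be joint vectors and $\nu=N_b(v)$. Write $\Lambda$ for the protocol's loss in the interval, and $\gamma$ for minus the joint sum of the gradients in it. The environment can choose tasks and linear losses so that:*

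*(i) $\Lambda+\langle\gamma,x\rangle\ge-\nu/2$ in all cases;*

*(ii) $\Lambda+\langle\gamma,x\rangle+|\langle\gamma,v\rangle|\ge\nu/8$ if no coordination occurs between two rounds of the interval.*

*Proof.* Apply Proposition 1 to $v$, and reserve $q_z^2$ fixed rounds for task $z$. Let $\omega_z$ be a unit vector with $\langle\omega_z,v_z\rangle=\|v_z\|$.

For each $z$ with $q_z>0$, the environment prepares a plan by simulating learner $z$ in the absence of new messages. The plan consists of losses $-s_i\langle\omega_z,\cdot\rangle$ with $s_i=\pm1$. Let $w_i$ be the simulated predictions, and put
$$L_i=-\sum_{j\le i}s_j\langle\omega_z,w_j-x_z\rangle,\qquad Y_i=\sum_{j\le i}s_j.$$
The increment of $L_i+\|v_z\|(Y_i^2-i)/(2q_z)$ is $s_i$ times a quantity that does not depend on $s_i$. Choose $s_i$ to make this increment non-negative. End the plan when $|Y_i|=q_z$ or $i=q_z^2$.

Throughout the plan we have $L_i\ge-q_z\|v_z\|/2$. At its end,
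$$L_i+|Y_i|\,\|v_z\|\ge\|v_z\|\Big(\frac{|Y_i|}2+\frac i{2q_z}\Big)\ge\frac{q_z\|v_z\|}2.\tag{10}$$

Split the tasks into two classes, according to whether the final value of $Y_i$ is non-negative. One class has $\sum_zq_z\|v_z\|\ge\nu/4$. Execute the plans of that class, and use the zero loss in all other rounds. If a coordination occurs, use the zero loss for the rest of the interval.

Until a coordination occurs, each learner behaves as simulated. Summing the lower bounds on $L_i$ proves (i). For (ii), the final values of $Y_i$ in the chosen class share a sign, so their terms $|Y_i|\,\|v_z\|$ add up to $|\langle\gamma,v\rangle|$. Summing (10) finishes the proof. ∎

## D. Proof of Theorem 1

**Preparation.** Fix an epoch $k$, and drop this index from $B_k$, $c^k$, $\gamma^k$ and $\delta^k$. Put $W=W_{t_k}$, $x=\theta^{k-1}/36$ and
$$\Delta=W_{t_{k-1}}(x)-W(x)+\delta/36\ge0.$$
Then $\eta_kB=12\Delta$.

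The minimum of the coordinator's objective is $-36W(x)$. The anchor therefore satisfies $W^*(c)-\langle x,c\rangle\le-W(x)+\delta/36$. By the Fenchel–Young inequality, the convex function
$$F(y)=W(x+y)-W(x)-\langle y,c\rangle+\delta/36$$
is non-negative everywhere.

**Step 1: Bounding $F$ on sparse vectors.** Let $j\in\{1,\dots,B\}$, $b=\lfloor B/j\rfloor$ and $g\in\mathcal G_b$. The epoch contains $j$ consecutive intervals of length $b$. Apply (3) to each of them with the same vector $g$, and use the monotonicity of $W_t$ in $t$. This gives $W_{t_{k-1}}(x)\ge\mathbf E\,W(x+\Sigma_jg)$, and so
$$\Delta\ge\mathbf E\,F(\Sigma_jg)\ge2^{-j}F(jg).$$
By convexity,
$$F\le2^j\Delta\quad\text{on }j\cdot\mathrm{conv}\,\mathcal G_b.\tag{11}$$

**Step 2: Locating $\gamma$.** We have $\sum_z\|\gamma_z\|\le B$. Put $s=\|\gamma\|^2/(8B)$, $j=\max\{1,\lceil s\rceil\}$ and $b=\lfloor B/j\rfloor$. Then
$$j\le B,\qquad j\le s+1,\qquad B\le2jb,\qquad\|\gamma\|\le\sqrt{8Bj}\le4j\sqrt b.$$

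For any joint vector $h$, each block outside the $b$ largest has norm at most $\|h\|_{(b)}/\sqrt b$. Treating the $b$ largest blocks and the others separately,
$$\langle\gamma,h\rangle\le\|\gamma\|\,\|h\|_{(b)}+\frac B{\sqrt b}\|h\|_{(b)}\le6j\,N_b(h).$$
Since $N_b$ is the support function of the compact set $\mathrm{conv}\,\mathcal G_b$, it follows that $\gamma/6\in j\cdot\mathrm{conv}\,\mathcal G_b$. By (11),
$$F(\gamma/6)\le2^{s+1}\Delta\le2e^s\Delta.$$

**Step 3: Cancellation.** Convexity gives $36F(\gamma/36)\le6F(\gamma/6)+30F(0)$, and $F(0)=\delta/36$. Therefore
$$36W(x+\gamma/36)-36W(x)\le\langle\gamma,c\rangle+12e^s\Delta.$$
On the other hand, (6) states that
$$\Lambda^k\le-\langle\gamma,c\rangle+36\Delta-12e^s\Delta.$$
Adding the two inequalities, we obtain
$$\Lambda^k+36W_{t_k}(\theta^k/36)\le36W_{t_{k-1}}(\theta^{k-1}/36)+\delta^k.$$

**Step 4: Combination.** Sum over the epochs. Since $36W_T(\theta^n/36)=H(\theta^n)$, Lemma 1 gives $\mathrm{Regret}(T)\le36W_0(0)+\sum_k\delta^k$. ∎

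## E. Proof of Theorem 2

**Step 1: The comparator.** Start from $t=0$ and $\theta=0$, and follow the maximizers in (3) using independent fair signs $\epsilon_i$. This divides the horizon into at most $T$ intervals, each contained in an epoch. The length $b_i$ and the vector $g_i\in\mathcal G_{b_i}$ of interval $i$ are functions of $\epsilon_{<i}$, as is the event that this interval exists.

Let $U\in S^*$ attain $H(\sum_i\epsilon_ig_i)$, and put $h_i=\mathbf E[\epsilon_iU\mid\epsilon_{<i}]$. Then
$$\mathcal W(\xi)=\mathbf E\sum_i\langle g_i,h_i\rangle\le\mathbf E\sum_iN_{b_i}(h_i).\tag{12}$$

**Step 2: The losses.** In interval $i$, take the integers $q_{i,z}$ that Proposition 1 gives for $h_i$ and $b_i$. Present task $z$ in $q_{i,z}^2$ rounds, taking the tasks in increasing order. Fill the remaining rounds with zero losses.

For each task, generate a fresh string of length $q_{i,z}^2$ aligned with $\epsilon_i$. Its entries $s$ define the losses $-s\langle\omega_{i,z},\cdot\rangle$. Here $\omega_{i,z}$ is a unit vector, determined by $\epsilon_{<i}$, with $\langle\omega_{i,z},h_{i,z}\rangle=\|h_{i,z}\|$. This construction does not depend on the protocol.

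**Step 3: The loss of the learners.** No coordination occurs inside an interval. A prediction therefore depends only on the protocol's random bits, on the draws made before the interval, and on the earlier entries of the learner's own string. By Proposition 2, the next entry is fair given this information. The expected loss of the protocol is zero.

**Step 4: The loss of the comparator.** Given all the signs $\epsilon$, the string of task $z$ in interval $i$ has mean sum $\epsilon_i\mu(q_{i,z}^2)$, where $\mu(m)=\mathbf E|\Sigma_m|$. The expected regret against $U$ is thus
$$\mathbf E\sum_{i,z}\mu(q_{i,z}^2)\,\|h_{i,z}\|\ge\frac1{\sqrt2}\,\mathbf E\sum_{i,z}q_{i,z}\|h_{i,z}\|\ge\frac1{2\sqrt2}\,\mathbf E\sum_iN_{b_i}(h_i).$$
The lower bound follows from (12). The upper bound on $R^*(\xi)$ is Theorem 1 with $\delta^k=0$. ∎

## F. Proof of Theorem 3

**Preparation.** For a continuous function $f\ge0$ with $f(0)=0$, define $\Gamma^f_0=0$ and, for $x\in S^*$,
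$$\Gamma^f_j(x)=\max_{h:\,x\pm h\in S^*}\Big(f(h)+\tfrac12\Gamma^f_{j-1}(x+h)+\tfrac12\Gamma^f_{j-1}(x-h)\Big).\tag{13}$$
By induction and compactness, these functions are bounded and upper semicontinuous, so the maxima are attained. The value $\Gamma^f_j(x)$ is the supremum of $\mathbf E\sum_if(h_i)$ over walks of length $j$ that start at $x$.

### F.1. Parts (a) and (b)

Take $f(h)=\|h\|_{(B)}^2$. For a schedule with $n$ epochs, set $\Psi^k=-\frac2\eta\Gamma^f_{n-k}$. Then (13) implies (8), and $\Psi^n=0$.

Cut a walk of length $n$ into $\lceil n/M\rceil$ pieces of length at most $M$, and apply Lemma 5 to each piece conditionally on its past. Since $BM\ge T$,
$$\max\Gamma^f_n\le\lceil n/M\rceil\cdot72\,\mathcal V(B,M)^2/T.$$
Lemma 3 with $\eta=2(\max\Gamma^f_n/T_B)^{1/2}$ now gives
$$\mathrm{Regret}(T)\le2\sqrt{72}\ \mathcal V(B,M)\sqrt{\lceil n/M\rceil\,T_B/T}+\tfrac12\sum_k\delta^k.$$

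For the periodic schedule, $n\le M$ and $T_B=T$. Since $2\sqrt{72}<17$, this proves (a).

For the Bernoulli schedule, $\mathbf E[n-1]=(T-1)/B\le M$. Hence $\mathbf E\lceil n/M\rceil\le1+\mathbf E[n-1]/M\le2$. Rounds $t$ and $t'$ share an epoch with probability $(1-1/B)^{|t-t'|}$, so $\mathbf E\sum_kB_k^2\le2BT$. As $T_B\le T+\sum_kB_k^2/B$, we get $\mathbf E\,T_B\le3T$. By Cauchy–Schwarz, the square root above has mean at most $\sqrt6$. Since $2\sqrt{432}<42$, this proves (b).

### F.2. Part (c)

**Step 1: Intervals.** If $T\ge1296M$, set $m=1296M$ and $b=\lfloor T/m\rfloor$. Otherwise set $m=T$ and $b=1$. In both cases,
$$m\ge M,\qquad mb\le T,\qquad b\le B\le2592\,b.$$
The environment plays $m$ intervals of length $b$, followed by zero losses.

Let $X$ be the number of intervals that are *interrupted*, meaning that a coordination occurs between two of their rounds. Then $\mathbf EX\le m/1296$. In the first case this follows from the budget, and in the second case $X=0$.

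**Step 2: A potential.** Write $V=\mathcal V(b,m)$ and $\kappa=36V/m$. Take $f(h)=\min\{N_b(h),\kappa\}$ and abbreviate $\Gamma_j=\Gamma^f_j$. For $a\ge0$ we have $\min\{a,\kappa\}\ge a-a^2/(4\kappa)$. Lemma 5 therefore gives
$$\max\Gamma_m\ge V-\frac{72V^2}{4\kappa m}=\frac V2.$$
Define
$$\Phi_j(\theta)=\max_{x\in S^*}\big(\langle\theta,x\rangle+\tfrac1{16}\Gamma_j(x)\big).$$
Then $\Phi_m(0)\ge V/32$ and $\Phi_0=H$.

**Step 3: One interval.** Suppose that $j$ intervals remain, and let $\theta$ be minus the joint sum of the gradients so far. Choose $x$ attaining $\Phi_j(\theta)$, and $h$ attaining (13) at $x$. Put
$$\nu=f(h),\qquad a_\pm=\langle\theta,x\pm h\rangle+\tfrac1{16}\Gamma_{j-1}(x\pm h),\qquad\rho=\tfrac12(a_+-a_-).$$
The average of $a_+$ and $a_-$ is $\Phi_j(\theta)-\nu/16$. Evaluating the maximum in $\Phi_{j-1}$ at $x\pm h$ gives, for every $\gamma$,
$$\Phi_{j-1}(\theta+\gamma)-\Phi_j(\theta)\ge\langle\gamma,x\rangle+\big|\rho+\langle\gamma,h\rangle\big|-\frac\nu{16}.\tag{14}$$

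We bound the *progress* $\Lambda+\Phi_{j-1}(\theta+\gamma)-\Phi_j(\theta)$, with $\Lambda$ and $\gamma$ as in Lemma 6.

If $|\rho|\ge\nu/16$, the environment plays zero losses, and the progress is non-negative by (14).

Otherwise $\nu>0$, and the environment applies Lemma 6 with $x$ and $v=\nu h/N_b(h)$. Note that $N_b(v)=\nu$ and $|\langle\gamma,h\rangle|\ge|\langle\gamma,v\rangle|$.

- If the interval is not interrupted, (14) and Lemma 6(ii) show that the progress is at least $\nu/8-|\rho|-\nu/16\ge0$.
- If it is interrupted, (14) and Lemma 6(i) show that the progress is at least $-9\nu/16\ge-9\kappa/16$.

**Step 4: Combination.** The regret equals the total loss plus the final value of $\Phi_0$. Summing the progress over all intervals gives, on every sample path,
$$\mathrm{Regret}(T)\ge\frac V{32}-\frac{9\kappa X}{16}=\frac V{32}\Big(1-\frac{648X}m\Big).$$
The expected regret is thus at least $V/64$.

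By (2), $N_B\le(B/b)N_b$. Since $m\ge M$, it follows that $\mathcal V(B,M)\le2592\,V$. Finally, $1/(64\cdot2592)>6\cdot10^{-6}$. ∎

## G. Proofs of Theorem 4 and the Corollaries

### G.1. Proof of Theorem 4

By (4), the constant sequence $\Psi^k=4\psi/\eta$ satisfies (8). Lemma 3 bounds the regret by $4\Omega/\eta+\eta T_B/2+\frac12\sum_k\delta^k$. Inserting $\eta$ gives the result. ∎

### G.2. Proof of Corollary 1

Take $B=K$, so that $\|\cdot\|_{(B)}$ is the Euclidean norm and $T_B=T$. Let $x_0$ be the center of the ball given by Jung's theorem, and let $\psi(x)=\frac12\|x-x_0\|^2$. The coordinator's problem is then to project $x_0+\eta\theta^{k-1}/4$ onto $S^*$.

Theorem 4 applies with $\Omega=\mathrm{diam}(S^*)^2/4$, and $\mathrm{diam}(S^*)\le D\sqrt K$. This proves the upper bound for every schedule, including the one with a single epoch.

If $M\le T/K$, then $\lceil T/M\rceil\ge K$. By (9), $\mathcal V(\lceil T/M\rceil,M)\ge\mathrm{diam}(S^*)\sqrt{T/8}$. Theorem 3(c) gives the lower bound. ∎

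### G.3. Proof of Corollary 2

The upper bounds use Theorem 4 with period $B$ and $\delta^k=0$, so that $T_B=T$. The lower bounds use Theorem 3(c) and the following observation.

Suppose that $S^*$ contains every vector with blocks $x_z\pm a\omega$, where $\omega$ is a unit vector and the signs are arbitrary. Give each task $\lfloor T/K\rfloor$ losses $\pm\langle\omega,\cdot\rangle$ with independent fair signs, and use zero losses in the remaining rounds. Every protocol has expected loss zero, so
$$R^*_M\ge aK\sqrt{\lfloor T/K\rfloor/2}\ge\tfrac a2\sqrt{TK}.\tag{15}$$

**Interaction matrix.** Write $Q(x)=\sum_{z,z'}A_{zz'}\langle x_z,x_{z'}\rangle$. For a set $I$ of tasks, the maximum of $\sum_{z\in I}\|x_z\|^2$ subject to $Q(x)\le1$ is the largest eigenvalue of the submatrix $(A^{-1})_{I,I}$. Hence $\|x\|_{(B)}^2\le\lambda_BQ(x)$, with equality for some $u$ with $Q(u)=1$.

The function $\psi=\lambda_BQ/2$ therefore satisfies (4), with $\Omega=\lambda_B/2$. Applying (9) to $\pm u$ gives $\mathcal V(B,M)\ge\sqrt{T\lambda_B/2}$.

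**Small variance.** Let $\psi(x)=B\|\bar x\|^2+\sum_z\|x_z-\bar x\|^2$. The triangle inequality gives $\|h\|_{(B)}^2\le2\psi(h)$. Since $\psi$ is a quadratic form, (4) holds, with $\Omega=B+\sigma^2K$.

Applying (9) to $\pm(\omega,\dots,\omega)$ gives $\mathcal V(B,M)\ge\sqrt{TB/2}$. Moreover, (15) holds with $x=0$ and $a=\sigma$. The larger of the two lower bounds has order $\sqrt{T(B+\sigma^2K)}$.

**Ordered tasks: upper bound.** Divide the tasks into $q=\lceil K/B\rceil$ consecutive groups of size at most $B$. Let $\hat x$ replace each entry of $x$ by the last entry of its group. For $x\in S^*$, these $q$ last entries cut $[0,1]$ into $q+1$ intervals, whose lengths form a probability vector $p(x)$. Define
$$\psi(x)=2B\sum_jp_j(x)\ln p_j(x)+\|x-\hat x\|^2.$$

The map $p$ is affine, so $p(x\pm h)=p(x)\pm\pi$ for some vector $\pi$. Each entry of $\hat h$ is a partial sum of $\pi$. Therefore
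$$\|h\|_{(B)}^2\le2B\|\pi\|_1^2+2\|h-\hat h\|^2,$$
and Pinsker's inequality gives (4). Since $\|x-\hat x\|^2\le B\sum_jp_j(x)^2\le B$, we may take $\Omega=2B\ln(q+1)+B$.

**Ordered tasks: lower bound.** Let $L=\lfloor\log_2(\lfloor K/B\rfloor+1)\rfloor$. Then $1\le L\le M$ and $L=\Theta(\log(2K/B))$. Choose $2^L-1$ disjoint groups of $B$ consecutive tasks.

We apply Lemma 4 to a binary search over these groups, in $L$ stages of $\lfloor M/L\rfloor$ steps each. During a stage, $g_k\in\mathcal G_B$ is the indicator of the middle remaining group. If the signs of the stage have a non-negative sum, label this group 1 and continue with the groups before it. Otherwise label it 0 and continue with the groups after it. Any leftover steps use $g_k=0$.

The labels extend to a non-decreasing vector in $\{0,1\}^K$. Using it as the comparator,
$$\mathcal V(B,M)\ge L\cdot\frac B2\,\mathbf E|\Sigma_{\lfloor M/L\rfloor}|\ge\frac B4\sqrt{ML}\ge\frac14\sqrt{TBL}.$$

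**Hemimetrics.** Every vector in $[r/2,r]^K$ satisfies the triangle inequalities, so (15) holds with $a=r/4$. Since $\mathrm{diam}(S^*)\le r\sqrt K$, Corollary 1 gives the matching upper bound. ∎
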